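\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bO}{\bm{\Omega}}\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bnu}{\bm{\nu}}
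\newcommand{\one}{\mathbf{1}}\newcommand{\bbR}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{prop}{Proposition}
\newtheorem{tlemma}{Lemma}\renewcommand{\thetlemma}{T-\arabic{tlemma}}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{Global Optimality of the Multiplicative Update Algorithm for Regularized Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the multiplicative update (MU) algorithm for nonnegative matrix factorization (NMF) promise a stationary point, but not a good one. We give conditions under which the MU algorithm with Tikhonov regularization finds a \emph{global} minimizer from almost every initialization. The squared-Frobenius loss and the Kullback-Leibler (KL) divergence are treated together. For almost every positive data matrix we prove a dichotomy. Either every component of the limit has a zero entry, or the limit is entrywise positive. A positive limit is almost surely globally optimal, provided in the KL case that the latent dimension $K$ is large enough. We then show that the first alternative cannot occur once the normalized regularization weight exceeds $K$ times the contrast of the data. This threshold does not depend on the size of the data matrix, and $K$ cannot be replaced by any number below $K-1$. A second threshold, with a sharp exponent, is valid for all $K$ at once.
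\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) \cite{LS99} approximates a data matrix $\bV\in\bbR_+^{F\times N}$ by a product $\bW\bH$ with $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$. The factors are commonly fitted by solving
\begin{equation}
\min_{\bW\ge0,\ \bH\ge0}\ \Big[\ell(\bW,\bH)\defeq D(\bV\Vert\bW\bH)+\frac{\mu}{2}\big(\norm{\bW}^2+\norm{\bH}^2\big)\Big],\label{eq:prob}
\end{equation}
where $D$ is a divergence and $\mu>0$ is a regularization weight. The best-known method for this problem is the multiplicative update (MU) algorithm \cite{LS01}.

The convergence theory of the MU algorithm concerns stationary points, which may be saddle points or poor local minima. Zhao and Tan \cite{ZT} developed such a theory for regularized NMF under a large class of divergences. They ended by asking whether the iterates reach \emph{second-order} stationary points. Their motivation came from unconstrained low-rank problems in which such points are globally optimal \cite{GLM}. This paper addresses the question behind theirs: when does the MU algorithm, started at random, actually solve \eqref{eq:prob}?

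\subsection{Related Works}
NMF is NP-hard \cite{Vav}, so some assumption on the data is needed. Under separability it can be solved in polynomial time \cite{AGKM}, but by methods unrelated to MU. For the MU algorithm and its modifications, \cite{FS,Lin,TH,ZT} study first-order stationarity. Panageas et al.\ \cite{PSVW} study second-order stationarity for a different multiplicative method with a small step size. None of these works shows that the limit is globally optimal.

Without sign constraints, factored problems with a Tikhonov penalty are well understood through their link to nuclear-norm minimization \cite{BMP,LZT,MZ}. With sign constraints the picture changes. The absence of spurious local minima is known when the ground truth has rank one \cite{FaSo,Zhang}. Zhang \cite{Zhang} showed that, without a Tikhonov penalty, it fails for higher ranks, however large $K$ is.

Our analysis borrows two geometric ideas. The first is the infinitesimal rigidity of nonnegative and completely positive factorizations, studied by Krone and Kubjas \cite{KK}. What we call a stress is a nonnegative dependency among their constraints on infinitesimal motions. The second is the circular cone inscribed in the orthant, which appears in work on uniqueness of NMF \cite{HSS} and on completely positive rank \cite{SX}.

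\subsection{Motivations and Main Contributions}
Two obstacles separate the unconstrained theory from the MU algorithm. The constraints can create new local minima. Moreover, the algorithm barely moves entries that are close to zero, so it might approach a boundary point even where a descent direction exists. We trace both obstacles to one object, a stress, and obtain the following results for the squared-Frobenius loss and the KL divergence.

First, regularization removes all stresses once it outweighs the contrast of the data (Theorem~\ref{thm:land}). The threshold is explicit and independent of $F$ and $N$. Second, for almost every data matrix, of any contrast, the MU algorithm cannot produce a single zero unless its limit is stressed (Theorem~\ref{thm:dich}). Together these give convergence to a global minimizer from almost every initialization (Theorem~\ref{thm:main}). To our knowledge, this is the first such guarantee for the MU algorithm in which the optimum may have rank above one. It includes the KL divergence, whose optimum is not given by a singular value decomposition (SVD). Finally, we show that the threshold is sharp up to replacing $K$ by $K-1$ (Theorem~\ref{thm:sharp}).

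\subsection{Notations}
Inequalities, powers, quotients and the product $\odot$ act entrywise. The norm $\norm{\cdot}$ is Euclidean or Frobenius, while $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_*$ are the spectral and nuclear norms. We write $\be_k$ for coordinate vectors and $\one$ for the all-ones vector. The averages over $i\le F$ and $j\le N$ are $\E_i$ and $\E_j$. The letters $c,C$ denote positive constants that may change from line to line. A sequence has \emph{finite length} if the norms of its increments are summable. ``Almost every'' refers to Lebesgue measure. Lemmas~\ref{t:loj}--\ref{t:gen} are in Appendix~\ref{app:tech}.

\section{Problem Formulation}
\subsection{Optimization Problem}
Throughout, $\bV>0$, $K\ge2$ and $\beta\in\{1,2\}$. The divergence is
\[
D(\bV\Vert\bX)=\tfrac12\norm{\bV-\bX}^2\quad(\beta=2),\qquad
D(\bV\Vert\bX)=\sum_{i,j}\Big(v_{ij}\log\frac{v_{ij}}{x_{ij}}-v_{ij}+x_{ij}\Big)\quad(\beta=1).
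\]
For $\beta=1$ its domain is $\bX>0$. Unequal weights on $\norm{\bW}^2$ and $\norm{\bH}^2$, as in \cite{ZT}, reduce to \eqref{eq:prob} by a rescaling $(\bW,\bH)\mapsto(t\bW,\bH/t)$.

Put $n=F+N$, $\bX=\bW\bH$ and $\psi(v,x)=x^{\beta-1}-vx^{\beta-2}$. Define
\[
\bZ\defeq\begin{bmatrix}\bW\\ \bH^T\end{bmatrix}\in\bbR^{n\times K},\qquad
\bG\defeq\big[\psi(v_{ij},x_{ij})\big],\qquad
\bA\defeq\begin{bmatrix}\mu\bI&\bG\\ \bG^T&\mu\bI\end{bmatrix}.
\]
The columns of $\bZ$ are the \emph{components}. For a direction $\bXi$ with blocks $\bXi_W,\bXi_H$, put $\dot\bX=\bXi_W\bH+\bW\bXi_H^T$. Then
\begin{equation}
\nabla\ell(\bZ)=\bA\bZ,\qquad
\nabla^2\ell(\bZ)[\bXi,\bXi]=\ip{\bXi}{\bA\bXi}+\sum_{i,j}\partial_x\psi(v_{ij},x_{ij})\,\dot x_{ij}^2.\label{eq:deriv}
\end{equation}
Note that $\ell(\bZ\bR)=\ell(\bZ)$ for every orthogonal $\bR$.

The strictly convex function $\ell_*(\bX)\defeq D(\bV\Vert\bX)+\mu\norm{\bX}_*$ has a unique minimizer $\bX^\star$. It is standard that $\ell(\bZ)\ge\ell_*(\bX)$, with equality if and only if $\bW^T\bW=\bH\bH^T$.

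\subsection{Definition of the Contrast}
\begin{definition}[Contrast]
Let $\delta(v,v')=(v-v')^2/4$ if $\beta=2$, and $\delta(v,v')=(\sqrt v-\sqrt{v'})^2$ if $\beta=1$. The \emph{contrast} of $\bV$ is
\[
\Delta\defeq\max\Big\{\max_i\,\E_{i'}\E_j\,\delta(v_{ij},v_{i'j}),\ \ \max_j\,\E_{j'}\E_i\,\delta(v_{ij},v_{ij'})\Big\}.
\]
\end{definition}
Thus $\Delta$ is the largest mean squared distance, Euclidean or Hellinger, from one row or column to the others. The normalized regularization weight is $\lambda\defeq\mu/\sqrt{FN}$. Let $\underline v$ be the smallest of the numbers $(\E_j\sqrt{v_{ij}})^2$ and $(\E_i\sqrt{v_{ij}})^2$. Let $m$ solve $\psi(\underline v,m)=-\lambda$, that is,
\[
m=\underline v-\lambda\quad(\beta=2),\qquad m=\underline v/(1+\lambda)\quad(\beta=1).
\]
We consider two alternative conditions.
\begin{itemize}
\item[] \textbf{(C1)} $K\Delta<\lambda m$.
\item[] \textbf{(C2)} The entries of $\bV$ lie in $[\frac45,\frac65]$, $\lambda\le\frac12$, and $\Delta\le c_0\lambda^{3/2}$.
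\end{itemize}
Here $c_0>0$ is an absolute constant, fixed in the proof of Theorem~\ref{thm:land}. Neither condition depends on $F$ or $N$, and (C2) does not depend on $K$.

\section{Algorithm}
We analyze the MU algorithm of \cite{ZT} with Tikhonov regularization and no $\ell_{1,1}$ term. Remark~\ref{rem:l1} treats a small $\ell_{1,1}$ term. Start from $\bZ^0>0$. With $\bP=\bV\odot\bX^{\beta-2}$, $\bQ=\bX^{\beta-1}$ and $\gamma=\beta/2$, one iteration is
\begin{equation}
\bW\leftarrow\bW\odot\Big(\frac{\bP\bH^T}{\bQ\bH^T+\mu\bW}\Big)^{\gamma},\qquad
\bH\leftarrow\bH\odot\Big(\frac{\bW^T\bP}{\bW^T\bQ+\mu\bH}\Big)^{\gamma},\label{eq:MU}
\end{equation}
where $\bP$ and $\bQ$ are recomputed between the two half-steps. The iterates $\bZ^t$ stay positive.

Each entry $z$ is multiplied by $\tau=(s/b)^\gamma$, where $s$ and $b$ are its numerator and denominator in \eqref{eq:MU}. The corresponding partial derivative of $\ell$ is $b-s$, and
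\begin{equation}
z\tau-z=-\frac{z}{\hat b}\,(b-s),\qquad \hat b=b\quad(\beta=2),\qquad \hat b=b+\sqrt{bs}\quad(\beta=1).\label{eq:mob}
\end{equation}
Let $e_t^2$ be the sum of $zb(\tau-1)^2$ over all entries in iteration $t$. The following preliminary result is an application of the {\L}ojasiewicz method \cite{AMA}.

\begin{prop}\label{prop:conv}
The sequence $\bZ^t$ has finite length. Its limit $\bar\bZ$ satisfies $\nabla\ell(\bar\bZ)\ge0$ and $\bar\bZ\odot\nabla\ell(\bar\bZ)=0$. If $m>0$, then $\bar\bZ\ne0$.
\end{prop}
\begin{proof}
The surrogate function of \cite[Prop.~1]{ZT} bounds the change of $\ell$ in a half-step by $\sum z\,[\,b(\tau^2-1)/2-s\,h(\tau)]$. Here $h(\tau)=\tau-1$ for $\beta=2$, and $h(\tau)=\log\tau\ge1-1/\tau$ for $\beta=1$. Since $s=b\tau^{1/\gamma}$, each term is at most $-zb(\tau-1)^2/2$.

The iterates therefore stay in a compact sublevel set, on which $\nabla\ell$ is Lipschitz. We have $b\ge\mu z$, and $\hat b^2/b$ is bounded. With \eqref{eq:mob} this gives
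\begin{equation}
\ell(\bZ^t)-\ell(\bZ^{t+1})\ge\tfrac12e_t^2,\qquad \norm{\bZ^{t+1}-\bZ^t}\le Ce_t,\qquad
\sum_{a,k}z^t_{ak}\big(\partial_{ak}\ell(\bZ^t)\big)^2\le Ce_t^2.\label{eq:basic}
\end{equation}
The last bound also uses that the gradient changes by $O(e_t)$ in the first half-step. Lemma~\ref{t:loj} gives $\sum e_t<\infty$. This proves finite length and $\bar\bZ\odot\nabla\ell(\bar\bZ)=0$. An entry with a negative limiting derivative would eventually increase and have a positive limit, which is impossible.

For $\beta=1$ we have $\bar\bX>0$. Let $\beta=2$ and $m>0$. Then $\mu<\one^T\bV\one/\sqrt{FN}\le\sigma_1\defeq\norm{\bV}_{\rm op}$. Let $\bu,\bu'>0$ be the leading singular vectors of $\bV$, and put $a=\max_iu_i/w_{i1}$ and $a'=\max_ju'_j/h_{1j}$. If $\bZ^t\to0$, then eventually $\bX\le\epsilon\bV$ with $\epsilon=1-\mu/\sigma_1$. Taking reciprocals in \eqref{eq:MU} shows that the next values satisfy $a_+\le\epsilon a+(1-\epsilon)a'$ and $a'_+\le\epsilon a'+(1-\epsilon)a_+$. So $\max\{a,a'\}$ stays bounded, contradicting $\bZ^t\to0$.
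\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{definition}[Stationary points]
A point $\bZ\ge0$ is \emph{stationary} if $\nabla\ell(\bZ)\ge0$ and $\bZ\odot\nabla\ell(\bZ)=0$. It is \emph{second-order stationary} if, in addition, $\nabla^2\ell(\bZ)[\bXi,\bXi]\ge0$ for every $\bXi$ that is orthogonal to $\nabla\ell(\bZ)$ and nonnegative at the zeros of $\bZ$.
\end{definition}
Every local minimizer of \eqref{eq:prob} is second-order stationary.

\begin{definition}[Stress]
A \emph{stress} of $\bZ\ge0$ is a matrix $\bO\in\bbR_+^{n\times K}$ such that $\bZ\odot\bO=0$ and $\bZ^T\bO$ is symmetric. We call $\bZ$ \emph{stressed} if it has a nonzero stress.
\end{definition}

\begin{lemma}\label{lem:stress}
(a) At a stationary point, $\nabla\ell(\bZ)$ is a stress. (b) If $\bZ$ is stressed, then every column of $\bZ$ has a zero. (c) If $\bZ$ is not stressed, then $\bX>0$, and there is a skew-symmetric $\bT$ such that $\bZ\bT$ is positive at every zero of $\bZ$.
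\end{lemma}
\begin{proof}
(a) The matrix $\bZ^T\bA\bZ$ is symmetric.

(b) If $\bZ\be_k>0$, then $\bO\be_k=0$. By symmetry $(\bZ\be_k)^T\bO=0$, so $\bO=0$.

(c) The matrix $\bZ^T\bO$ is symmetric if and only if $\ip{\bO}{\bZ\bT}=0$ for all skew-symmetric $\bT$. Hence $\bT$ exists by Gordan's theorem of the alternative. If row $a$ of $\bZ$ is zero, then $\be_a\one^T$ is a nonzero stress. If two nonzero rows $\bz_a,\bz_b$ are orthogonal, then $\be_a\bz_b^T+\be_b\bz_a^T$ is one. So $\bX>0$.
\end{proof}

A stress forces the rows of $\bZ$ to spread out.

\begin{lemma}\label{lem:cone}
Let the rows of $\bZ\ge0$ be nonzero and make angles at most $\vartheta<\pi/4$ with a unit vector $\be\ge0$. Let $\bO\ne0$ be a stress, and let $p$ be the smaller of $K-1$ and the number of negative eigenvalues of $\bZ^T\bO$. Then $p\tan^2\vartheta\ge1$.
\end{lemma}
\begin{proof}
Put $\bM=\bZ^T\bO$, $\bm\Pi=\bI-\be\be^T$ and $\theta=\tan\vartheta<1$. Each column $\by$ of $\bM$ is a nonnegative combination of rows of $\bZ$, so $\norm{\bm\Pi\by}\le\theta\ip{\be}{\by}$. Square, sum over the columns, and use the symmetry of $\bM$. With $a=\be^T\bM\be\ge0$, this gives
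\[
(1-\theta^2)\norm{\bm\Pi\bM\be}^2+\norm{\bm\Pi\bM\bm\Pi}^2\le\theta^2a^2 .
\]
Since $\bM\ne0$, we get $a>0$. Also $\tr\bM=\ip{\bZ}{\bO}=0$, and $\bm\Pi\bM\bm\Pi$ has at most $p$ negative eigenvalues. Hence $a=-\tr(\bm\Pi\bM\bm\Pi)\le\sqrt p\,\norm{\bm\Pi\bM\bm\Pi}\le\sqrt p\,\theta a$.
\end{proof}

We also need two facts about the unconstrained problem. The first is a known certificate \cite{BMP}, and the second adapts an argument of \cite{HLB}.

\begin{lemma}\label{lem:free}
Suppose that $\nabla\ell(\bZ)=0$ and $\nabla^2\ell(\bZ)\succeq0$. Then $\ell(\bZ)=\ell_*(\bX)$, and the following hold.

(a) If $\rank\bX<K$, then $\bX=\bX^\star$.

(b) With $L=\max_{ij}\partial_x\psi(v_{ij},x_{ij})$, every $\bX'$ of rank at most $K$ satisfies
\begin{equation}
\ip{\bG}{\bX'-\bX}+\tfrac L2\norm{\bX'-\bX}^2+\mu\norm{\bX'}_*\ge\mu\norm{\bX}_*.\label{eq:prox}
\end{equation}
\end{lemma}
\begin{proof}
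The equations $\bG\bH^T=-\mu\bW$ and $\bG^T\bW=-\mu\bH^T$ give $\bW^T\bW=\bH\bH^T$. So $\bW=\bU\bD^{1/2}\bR$ and $\bH^T=\bU'\bD^{1/2}\bR$, where $\bX=\bU\bD\bU'^T$ is a compact SVD and $\bR$ has orthonormal rows. They also give
\begin{equation}
\bG=-\mu\bU\bU'^T+\bG_\perp,\qquad \bU^T\bG_\perp=0,\qquad \bG_\perp\bU'=0.\label{eq:G}
\end{equation}
If $\rank\bX<K$, choose $\br\ne0$ with $\bZ\br=0$. Testing \eqref{eq:deriv} with all $\bXi=\by\br^T$ shows that $\bA\succeq0$. So $\norm{\bG}_{\rm op}\le\mu$, and $-\bG$ is a subgradient of $\mu\norm{\cdot}_*$ at $\bX$. This proves (a), and (b) in this case.

If $\rank\bX=K$, let $d$ be the smallest singular value in $\bD$, and $\br$ the corresponding row of $\bR$. If $\bG_\perp\ne0$, let $\by$ stack the leading singular vectors of $-\bG_\perp$. Testing with $\by\br^T$ gives $\norm{\bG_\perp}_{\rm op}\le\mu+Ld$. Thus $\bX$ is obtained from $\bX-\bG/L$ by keeping the $K$ largest singular values and reducing each by $\mu/L$. By von Neumann's trace inequality, this operation minimizes the left side of \eqref{eq:prox} over rank at most $K$.
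\end{proof}

\subsection{Main Results}
\begin{theorem}[No spurious local minima]\label{thm:land}
Assume (C1) or (C2). Then no nonzero stationary point of \eqref{eq:prob} is stressed. A second-order stationary point is a global minimizer in each of the following cases:

(a) $\beta=2$;\qquad (b) its product has rank less than $K$;\qquad (c) (C2) holds and $K\ge\rank\bX^\star$.
\end{theorem}
\begin{proof}
Let $\bZ\ne0$ be stationary. Write $\bw_i$ for the rows of $\bW$ and $\bh_j$ for the columns of $\bH$.

\emph{Step 1: The rows of $\bZ$ cluster.} By stationarity, the difference of rows $i$ and $i'$ of $\nabla\ell$ has a nonpositive inner product with $\bw_i-\bw_{i'}$. Hence
\begin{equation}
\mu\norm{\bw_i-\bw_{i'}}^2\le-\sum_j(g_{ij}-g_{i'j})(x_{ij}-x_{i'j})\le\sum_j\delta(v_{ij},v_{i'j}).\label{eq:rows}
\end{equation}
The second inequality holds termwise, whatever $\bX$ is. For $\beta=2$ it reads $(v-v')(x-x')-(x-x')^2\le(v-v')^2/4$. For $\beta=1$ it reads $v+v'-vx'/x-v'x/x'\le(\sqrt v-\sqrt{v'})^2$.

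Rescale by $\bp_i=(F/N)^{1/4}\bw_i$ and $\bq_j=(N/F)^{1/4}\bh_j$, so that $x_{ij}=\ip{\bp_i}{\bq_j}$. Summing $\bZ\odot\nabla\ell=0$ over each block of column $k$ shows that column $k$ of $\bW$ and row $k$ of $\bH$ have equal norms. We may therefore define $\bnu\ge0$ by $\nu_k^2=\E_ip_{ik}^2=\E_jq_{jk}^2$. The reverse triangle inequality and \eqref{eq:rows} give
\begin{equation}
\norm{\bp_i-\bnu}^2\le\E_{i'}\norm{\bp_i-\bp_{i'}}^2\le\Delta/\lambda,\qquad\text{and likewise}\qquad\norm{\bq_j-\bnu}^2\le\Delta/\lambda.\label{eq:ball}
\end{equation}

\emph{Step 2: $\norm{\bnu}^2\ge m$.} The condition $\nabla\ell\ge0$ says that $\lambda\bp_i+\E_jg_{ij}\bq_j\ge0$ and $\lambda\bq_j+\E_ig_{ij}\bp_i\ge0$. Let $\bar\bp=\E_i\bp_i$, $\bar\bq=\E_j\bq_j$ and $\bc=\bar\bp+\bar\bq\ne0$. By the Cauchy-Schwarz inequality, $\E_ig_{ij}\le\psi(\underline v,\ip{\bar\bp}{\bq_j})$ and $\E_jg_{ij}\le\psi(\underline v,\ip{\bar\bq}{\bp_i})$. Averaging and pairing with $\bc$ gives
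\[
-\lambda\norm{\bc}^2\le\E_j\big[\ip{\bc}{\bq_j}\,\psi(\underline v,\ip{\bar\bp}{\bq_j})\big]+\E_i\big[\ip{\bc}{\bp_i}\,\psi(\underline v,\ip{\bar\bq}{\bp_i})\big].
\]
The weights on the right have total mass $\norm{\bc}^2$. Both $\E_i\bp_i\bp_i^T$ and $\E_j\bq_j\bq_j^T$ are entrywise at most $\bnu\bnu^T$. So the weighted mean of the second arguments of $\psi$ is at most $\ip{\bc}{\bnu}^2/\norm{\bc}^2\le\norm{\bnu}^2$. As $\psi(\underline v,\cdot)$ is concave and increasing, $-\lambda\le\psi(\underline v,\norm{\bnu}^2)$, which is the claim.

By \eqref{eq:ball}, the rows of $\bZ$ make angles at most $\vartheta$ with $\bnu$, where $\sin^2\vartheta=\Delta/(\lambda m)$. Under (C1) we have $(K-1)\tan^2\vartheta<1$, and Lemma~\ref{lem:cone} shows that $\bZ$ is not stressed.

\emph{Step 3: Condition (C2).} All constants in this step are absolute, and $m\ge3/10$. For $\beta=1$, summing $\bW\odot\nabla_{\bW}\ell=0$ gives $\E_i\E_jx_{ij}+\lambda\norm{\bnu}^2=\bar v$, the mean entry of $\bV$. With \eqref{eq:ball} and $\Delta/\lambda\le c_0$, this yields
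\begin{equation}
x_{ij}=\bar v/(1+\lambda)+O(\sqrt{c_0})\quad\text{for all }i,j\qquad(\beta=1).\label{eq:flat}
\end{equation}
For either $\beta$ and small $c_0$, we can thus write $g_{ij}-g_{i'j}=a_j(x_{ij}-x_{i'j})-a'_j(v_{ij}-v_{i'j})$ with $a_j,a'_j\in[c,C]$. The middle term of \eqref{eq:rows} is nonnegative, so $\sum_j(x_{ij}-x_{i'j})^2\le C\sum_j(v_{ij}-v_{i'j})^2$. Hence $\sum_j(g_{ij}-g_{i'j})^2\le C\sum_j\delta(v_{ij},v_{i'j})$.

It follows that $\bG$ is within squared distance $CFN\Delta$ of a matrix with identical rows. So at most $p_0=1+C\Delta/\lambda^2$ singular values of $\bG$ are at least $\mu$, and at most $p_0$ eigenvalues of $\bA$ are nonpositive. For small $c_0$,
\[
p_0\tan^2\vartheta\le C(\Delta/\lambda+\Delta^2/\lambda^3)<1 .
\]
Lemma~\ref{lem:cone}, applied to the stress $\bA\bZ$, gives $\bA\bZ=0$. Then $\rank\bZ\le p_0$, and a second application excludes every nonzero stress.

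\emph{Step 4: Global optimality.} Let $\bZ$ be second-order stationary. Then $\bZ\ne0$. Indeed, for $\beta=2$ the positive leading singular vectors of $\bV$ give negative curvature at $0$, because $\mu<\sigma_1$. So $\bZ$ is not stressed, and $\nabla\ell(\bZ)=0$.

Take $\bT$ from Lemma~\ref{lem:stress}(c). Since $\nabla\ell(\bZ e^{t\bT})=0$ for all $t$, the direction $\bZ\bT$ lies in the kernel of the Hessian. Adding a large multiple of it makes any direction nonnegative at the zeros of $\bZ$. Hence $\nabla^2\ell(\bZ)\succeq0$, and Lemma~\ref{lem:free} applies.

Case (b) is Lemma~\ref{lem:free}(a). In case (a) we have $L=1$, and \eqref{eq:prox} says that $\ell_*(\bX')\ge\ell_*(\bX)$ whenever $\rank\bX'\le K$.

It remains to treat case (c) with $\beta=1$. Apply case (b) to a global minimizer with more than $\min\{F,N\}$ components. This shows that $\bX^\star$ also satisfies \eqref{eq:flat}. Let $\bG^\star$ be the value of $\bG$ at $\bX^\star$, so that $-\bG^\star$ is a subgradient of $\mu\norm{\cdot}_*$ there. Then \eqref{eq:prox} with $\bX'=\bX^\star$ gives
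\[
\frac12\max_{i,j}\frac{v_{ij}}{x_{ij}^2}\,\norm{\bX-\bX^\star}^2\ \ge\ \ip{\bG-\bG^\star}{\bX-\bX^\star}\ \ge\ \min_{i,j}\frac{v_{ij}}{x_{ij}x^\star_{ij}}\,\norm{\bX-\bX^\star}^2 .
\]
By \eqref{eq:flat}, the maximum is at most $\frac32+O(\sqrt{c_0})<2$ times the minimum. So $\bX=\bX^\star$.
\end{proof}

The next theorem makes no assumption on the contrast.

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix $\mu>0$. For almost every $\bV>0$ and every $\bZ^0>0$, the limit $\bar\bZ$ of the MU algorithm satisfies exactly one of the following.

(i) $\bar\bZ$ is stressed, and so every component has a zero entry.

(ii) $\bar\bZ$ is entrywise positive, $\nabla\ell(\bar\bZ)=0$, and the convergence is geometric.

\noindent For almost every $\bZ^0$, in case (ii) we also have $\nabla^2\ell(\bar\bZ)\succeq0$. The limit is then a global minimizer if $\beta=2$ or $\rank\bar\bX<K$.
\end{theorem}
\begin{proof}
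Let $\bV$ be as in Lemma~\ref{t:gen}, and suppose that $\bar\bZ$ is not stressed. By Lemma~\ref{lem:stress}, $\nabla\ell(\bar\bZ)=0$ and $\bar\bX>0$.

\emph{Step 1: The nonzero columns of $\bar\bZ$ are positive.} Let $\bY^t$ consist of the columns of $\bZ^t$ with nonzero limits. Its limit $\bar\bY$ is not stressed, since a stress could be padded with zero columns. Take $\bT$ for $\bar\bY$ from Lemma~\ref{lem:stress}(c). The matrix $\bA$ is symmetric, so for every $t$
\begin{equation}
\sum_\iota(\bY^t\bT)_\iota\,\partial_\iota\ell(\bZ^t)=0,\label{eq:noether}
\end{equation}
where $\iota$ runs over the entries of $\bY^t$.

Put $y^t_\iota=\log z^t_\iota$. Then $y_\iota^{t+1}-y^t_\iota=-\gamma(b-s)/\Lambda^t_\iota$, where $\Lambda^t_\iota=\int_0^1b^us^{1-u}\,du$ is the logarithmic mean of $b$ and $s$. The two blocks of a column of $\bar\bY$ have equal norms, so both are nonzero. Hence $b$, $s$ and $\Lambda_\iota^t$ have finite length and positive limits. Also, $b-s$ differs from $\partial_\iota\ell(\bZ^t)$ by a summable amount. Thus $c^t_\iota=(\bY^t\bT)_\iota\Lambda^t_\iota$ has finite length, and by \eqref{eq:noether} the sequence $\sum_\iota c^t_\iota(y^{t+1}_\iota-y^t_\iota)$ is absolutely summable.

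The terms with $\bar z_\iota>0$ are absolutely summable on their own. So the same holds for the sum over $\mathcal Z=\{\iota:\bar z_\iota=0\}$. For $\iota\in\mathcal Z$, the limit of $c^t_\iota$ is positive and $y^t_\iota\to-\infty$. If $\mathcal Z\ne\emptyset$, then $B_t=-\sum_{\iota\in\mathcal Z}c^t_\iota y^t_\iota\to\infty$. But for large $t$,
\[
B_{t+1}-B_t=-\sum_{\iota\in\mathcal Z}c^t_\iota(y^{t+1}_\iota-y^t_\iota)-\sum_{\iota\in\mathcal Z}(c^{t+1}_\iota-c^t_\iota)\,y^{t+1}_\iota\le\epsilon_t(1+B_{t+1})
\]
with $\sum\epsilon_t<\infty$. This keeps $B_t$ bounded. So $\mathcal Z=\emptyset$.

\emph{Step 2.} Proposition~\ref{prop:alive} in Appendix~\ref{app:alive} shows that $\bar\bZ$ has no zero column and that the convergence is geometric. This proves the dichotomy.

\emph{Step 3: Positive saddle points are avoided.} Let $\Phi$ be the map \eqref{eq:MU}, which is analytic on the open orthant. Let $J$ be its Jacobian at $\bar\bZ>0$, and let $q$ be the Hessian form of $\ell$ there. Near $\bar\bZ$, the estimates \eqref{eq:basic} give $\ell(\bZ)-\ell(\Phi(\bZ))\ge c\norm{\nabla\ell(\bZ)}^2$. Comparing second-order terms yields
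\[
q(\bXi)-q(J\bXi)\ge c\,\norm{\nabla^2\ell(\bar\bZ)\bXi}^2\ge c'|q(\bXi)|
\]
for some $c'>0$. If $q(\bXi)<0$, then $q(J^t\bXi)\le(1+c')^tq(\bXi)$, so $J$ has spectral radius above one. By Lemma~\ref{t:saddle}, this happens only for a null set of $\bZ^0$. The last claim follows from Lemma~\ref{lem:free}.
\end{proof}

\begin{theorem}[Global optimality of the MU algorithm]\label{thm:main}
Fix $\mu>0$. For almost every $\bV$ satisfying (C1) or (C2), and almost every $\bZ^0>0$, the MU algorithm converges geometrically to a positive second-order stationary point. This point is a global minimizer of \eqref{eq:prob} in each of the cases (a)--(c) of Theorem~\ref{thm:land}.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:conv}, the limit is stationary and nonzero. By Theorem~\ref{thm:land}, it is not stressed. Now apply Theorem~\ref{thm:dich}, and then the second part of Theorem~\ref{thm:land}.
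\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\beta\in\{1,2\}$, $K\ge3$ and $\kappa<K-1$. For every large $N$ there are $\lambda>0$ and a nonempty open set of positive $N\times N$ matrices $\bV$ with $\kappa\Delta<\lambda m$ such that the following holds. Problem \eqref{eq:prob} has a local minimizer that is not global, and the MU algorithm has a suboptimal limit for a nonempty open set of initializations.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}, which also shows that the exponent $3/2$ in (C2) cannot be lowered.
\end{proof}

\begin{remark}[Intuition]
A zero of $\bZ$ is an obstacle only if it cannot be removed by a rotation $\bZ\mapsto\bZ\bR$, which leaves $\ell$ unchanged. A stress certifies that no infinitesimal rotation removes all zeros. Regularization confines the rows of $\bZ$ to a cone too narrow to carry a stress. The MU algorithm never performs the rotation. However, \eqref{eq:noether} turns the symmetry into an approximate conservation law for the logarithms of the entries, and this keeps them away from zero.
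\end{remark}

\begin{remark}[An example]
Let $\bV$ have $2\times2$ blocks of equal and arbitrary size, with entries $3$ in the diagonal blocks and $1$ elsewhere. Take the KL divergence, $K=3$ and $\lambda=0.8$. Then $K\Delta<0.81<0.82<\lambda m$, so (C1) holds. By \eqref{eq:rows}, $\bG$ has rank at most two at every stationary point, so \eqref{eq:G} puts us in case (b). By compactness, this persists for all nearby $\bV$. The optimum has rank two: a rank-one optimum would be constant by symmetry, and the best constant matrix has $\norm{\bG}_{\rm op}=0.9\sqrt{FN}>\mu$.
\end{remark}

\begin{remark}[Elastic-net regularization]\label{rem:l1}
As shown in \cite{ZT}, adding $\epsilon>0$ to the denominators in \eqref{eq:MU} gives a descent method for $\ell_\epsilon=\ell+\epsilon\norm{\bZ}_{1,1}$. Call its iterates $\bZ^t_\epsilon$. For each fixed $T$ we have $\lim_t\ell_\epsilon(\bZ^t_\epsilon)\le\ell_\epsilon(\bZ^T_\epsilon)\to\ell(\bZ^T)$ as $\epsilon\to0$. Also $\min\ell_\epsilon\ge\min\ell$. So whenever Theorem~\ref{thm:main} gives a global minimizer, the final optimality gap of the stabilized algorithm tends to zero with $\epsilon$.
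\end{remark}

\section{Conclusion and Future Work}
We have shown that Tikhonov regularization can make the MU algorithm a global optimization method, and we have located the required amount up to a factor $K/(K-1)$.

The results have limits. They certify the objective value, and the optimal factors they produce are not unique. The geometric rate is asymptotic. Theorems~\ref{thm:dich} and~\ref{thm:main} exclude a null set of data matrices, which is needed only to rule out vanishing components and to obtain the rate. It would be useful to remove this exception and to bound the number of iterations. Nonconvex divergences such as Itakura-Saito, for which the termwise bound in \eqref{eq:rows} fails, also remain open.

\appendices
\section{No Component Vanishes}\label{app:alive}
\begin{prop}\label{prop:alive}
Let $\bV$ be as in Lemma~\ref{t:gen}. Suppose that the limit $\bar\bZ$ has $\nabla\ell(\bar\bZ)=0$ and $\bar\bX>0$, and that its nonzero columns are positive. Then $\bar\bZ$ has no zero column, and $\bZ^t\to\bar\bZ$ geometrically.
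\end{prop}
\begin{proof}
Put $\epsilon_t=\norm{\bZ^{t+1}-\bZ^t}$, which is summable. Let $\bP_t,\bQ_t,\bA_t$ be evaluated at $\bZ^t$, and denote limits by bars. Note that $\bar\bP,\bar\bQ>0$. Let $\bz_t=(\bw_t;\bh_t)$ be a column tending to zero, and put $\hat\bz_t=\bz_t/\norm{\bz_t}$.

\emph{Step 1: The column has a limiting growth rate.} Let $r=\norm{\bw}/\norm{\bh}$. The first half-step maps $w_i$ to $w_i(1+w_i/\norm{\bh})^{-\gamma}$ up to a bounded factor, and this expression increases with $w_i$. So it maps $r$ to $r(1+r)^{-\gamma}$ up to a bounded factor. The second half-step acts in the same way on $1/r$. Hence $|\log r_{t+1}|\le(1-\gamma)|\log r_t|+C$, and $\log r_t$ is bounded. For $\beta=2$, \eqref{eq:MU} also gives $\mu\bh_t\le\bV^T\bw_t$ for $t\ge1$.

For fixed positive $\bP,\bQ$ and $\phi>0$, define
\[
E_\phi(\bz)=\phi^{1/\gamma}\Big(\bw^T\bQ\bh+\frac\mu2\norm{\bw}^2+\frac{\mu}{2\phi}\norm{\bh}^2\Big)-\bw^T\bP\bh .
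\]
This function has a positive derivative in $\phi$ and tends to $\infty$. At our iterates, its limit as $\phi\to0$ is at most $-\frac12\bw^T\bP\bh$. So it has a unique root $\phi(\bz;\bP,\bQ)$, which is invariant under scaling of $\bz$. The root is analytic, and bounded away from $0$ and $\infty$, near the closure of the sequence $(\hat\bz_t;\bP_t,\bQ_t)$.

Let $\norm{\bz}=1$ and $\phi=\phi(\bz;\bP,\bQ)$. Let $\bz_+$ result from \eqref{eq:MU} with $\bP,\bQ$ frozen. Then $\tilde\bz=\bz_+/\phi$ is given by
\begin{equation}
\tilde\bw=\bw\odot\Big(\frac{\bP\bh}{\phi^{1/\gamma}(\bQ\bh+\mu\bw)}\Big)^\gamma,\qquad
\tilde\bh=\bh\odot\Big(\frac{\bP^T\tilde\bw}{\phi^{1/\gamma}(\bQ^T\tilde\bw+\mu\bh/\phi)}\Big)^\gamma.\label{eq:frozen}
\end{equation}
Write the multipliers here as $\tilde\tau_a=(s_a/b_a)^\gamma$. The numbers $s_a,b_a$ lie in a fixed interval $[c,C]$. In each half-step, $E_\phi$ is a separable quadratic with first derivatives $b_a-s_a$ and second derivatives at most $b_a/z_a$. Since $(b_a-s_a)(\tilde\tau_a-1)\le-b_a(\tilde\tau_a-1)^2$, we obtain $E_\phi(\tilde\bz)\le-cf^2$, where $f^2\defeq\sum_az_a(\tilde\tau_a-1)^2$. Therefore
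\begin{equation}
\phi(\bz_+;\bP,\bQ)\ge\phi+cf^2,\qquad\norm{\tilde\bz-\bz}\le f,\qquad\sum_az_a\big(\partial_aE_\phi(\bz)\big)^2\le Cf^2.\label{eq:phi}
\end{equation}

Freeze at $(\bP_t,\bQ_t)$, and put $\phi_t=\phi(\hat\bz_t;\bP_t,\bQ_t)$. The true step differs from the frozen one by factors $1+O(\epsilon_t)$. So $\phi_{t+1}\ge\phi_t+cf_t^2-C\epsilon_t$. Hence $\phi_t$ has a limit $\bar\phi$, $f_t\to0$, and $\norm{\bz_{t+1}}/\norm{\bz_t}\to\bar\phi$. As $\bz_t\to0$, we have $\bar\phi\le1$.

\emph{Step 2: $\bar\phi=1$ is impossible.} Suppose $\bar\phi=1$, and let $\mathcal N=\ker\bar\bA$. Since $\nabla E_1(\bz)=\bA\bz$, \eqref{eq:phi} shows that every limit point $\bz$ of $\hat\bz_t$ satisfies $\bz\odot\bar\bA\bz=0$. By Lemma~\ref{t:gen}(a) and compactness, for large $t$
\begin{equation}
\sum_a\hat z_{t,a}u_a^2\ge c\norm{\bu}^2\qquad\text{for all }\bu\perp\mathcal N.\label{eq:coerc}
\end{equation}

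Let $\bg_t=\bA_t\hat\bz_t$, and let $\bu_t$ be its projection on $\mathcal N^\perp$. The columns $\bY^t$ with nonzero limits are bounded below entrywise, so $\bA_t\bY^t=O(\epsilon_t)$ by \eqref{eq:mob}. Hence $(\bY^t)^T\bg_t=O(\epsilon_t)$. The columns of $\bar\bY$ span $\mathcal N$ by Lemma~\ref{t:gen}(a), so
\[
\norm{\bg_t-\bu_t}\le o(1)\norm{\bu_t}+O(\epsilon_t).
\]

By \eqref{eq:mob}, the two half-steps have the form $\bz\mapsto\bz-\bD\bA\bz$. The diagonal matrices $\bD=\bD_t$ and $\bD=\bD'_t$ are supported on the first and second block respectively. Their entries on that block lie between $c\hat z_{t,a}$ and $1/\mu$. It follows that
\[
\bu_{t+1}=(\bI-\bar\bA\bD'_t)(\bI-\bar\bA\bD_t)\bu_t+o(1)\norm{\bu_t}+O(\epsilon_t).
\]
Let $q(\bu)=\bu^T\bar\bA^\dagger\bu$, where $\dagger$ denotes the pseudoinverse. The diagonal blocks of $\bar\bA$ equal $\mu\bI$. So for $\bu\perp\mathcal N$ and either choice of $\bD$,
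\[
q(\bu-\bar\bA\bD\bu)=q(\bu)-2\bu^T\bD\bu+\mu\norm{\bD\bu}^2\le q(\bu)-\bu^T\bD\bu .
\]
Apply this twice, and note that $\norm{\bar\bA\bD_t\bu}^2\le C\bu^T\bD_t\bu$. The total decrease is then at least $c\,\bu^T(\bD_t+\bD'_t)\bu$. With \eqref{eq:coerc}, we get for large $t$
\[
q(\bu_{t+1})\le q(\bu_t)-c\norm{\bu_t}^2+C\epsilon_t^2 .
\]

The function $\sigma(x)=\sgn(x)\sqrt{|x|}$ is increasing and $\frac12$-H\"older, with derivative $1/(2\sqrt{|x|})$. Since $|q(\bu)|\le C\norm{\bu}^2$, we deduce
\[
\sigma(q(\bu_{t+1}))\le\sigma(q(\bu_t))-c\norm{\bu_t}+C\epsilon_t .
\]
The sequence $\bu_t$ is bounded, so $\sum\norm{\bu_t}<\infty$ and $\sum\norm{\bg_t}<\infty$. Then $\sum\norm{\bz_{t+1}-\bz_t}/\norm{\bz_t}<\infty$, which contradicts $\bz_t\to0$.

\emph{Step 3: The convergence is geometric.} By Step 2, all vanishing columns, if there are any, are $O(\rho^t)$ for some $\rho<1$. So are the corresponding columns of the gradient. All other entries are bounded below. Put $a_t=\ell(\bZ^t)-\ell(\bar\bZ)$. Lemma~\ref{t:gen}(b) and \eqref{eq:basic} give
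\[
a_t\le C(e_t^2+\rho^t)\le C(a_t-a_{t+1}+\rho^t).
\]
Hence $a_t$, $e_t$ and $\norm{\bZ^t-\bar\bZ}$ decay geometrically.

\emph{Step 4: $\bar\phi<1$ is impossible.} Now freeze at $(\bar\bP,\bar\bQ)$. By Step 3, the resulting errors are geometrically small. By \eqref{eq:phi} and implicit differentiation, Lemma~\ref{t:loj} applies to $-\phi(\,\cdot\,;\bar\bP,\bar\bQ)$ along $\hat\bz_t$. So $\sum f_t<\infty$, and $\hat\bz_t$ converges to some $\bz=(\bw;\bh)$.

The multipliers $\tilde\tau_a$ then converge too. Their limits are at most one, since otherwise $\hat z_{t,a}$ would grow geometrically. By \eqref{eq:frozen},
\[
\bar\bP\bh\le\bar\phi^{1/\gamma}(\bar\bQ\bh+\mu\bw),\qquad\bar\bP^T\bw\le\bar\phi^{1/\gamma}(\bar\bQ^T\bw+\mu\bh/\bar\phi).
\]
We have $\bar\phi^{1/\gamma}\le\bar\phi<1$, $\bar\bQ\bh>0$ and $\bar\bQ^T\bw>0$. So $\bar\bA\bz>0$. But $\bar\bA\bz$ is orthogonal to the positive columns of $\bar\bZ$, a contradiction.
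\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{Construction.} Let $\be=\one/\sqrt K$, and fix a small $\eta>0$. Let $\bW_0\in\bbR_+^{N\times K}$ have the $K(K-1)$ rows
\[
\bw_{kl}=\frac{\sqrt K}{K-1+\eta}\,(\one-\be_k+\eta\be_l),\qquad k\ne l,
\]
and let its remaining rows, of which there is at least one, equal $\be$. Write row $i$ as $\be+\by_i$, where $\by_i\perp\be$. Put $t_{ij}=\ip{\by_i}{\by_j}$ and $\theta^2=\norm{\bw_{kl}-\be}^2$. As $\eta\to0$, we have $\theta^2\to1/(K-1)$, and each $t_{ij}$ tends to $0$, $1/(K-1)$ or $-1/(K-1)^2$.

Set $\lambda=K\theta^2/N$. By permutation symmetry, $\bW_0^T\bW_0=N\big(\be\be^T+\lambda(\bI-\be\be^T)\big)$. So the projector $\bm\Pi$ onto the column space of $\bW_0$ satisfies $\mu\Pi_{ij}=\lambda+t_{ij}$.

For small $\epsilon\ge0$, let $\bW_\epsilon$ have rows $\be+(1+\epsilon)\by_i$. Define $\bZ_\epsilon=(\bW_\epsilon;\bW_\epsilon)$, $\bX_\epsilon=\bW_\epsilon\bW_\epsilon^T$ and
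\[
\bV_\epsilon=\bX_\epsilon+\mu\,\bm\Pi\odot\bX_\epsilon^{2-\beta}.
\]
The entries of $\bV_0$ are $1+\lambda+2t_{ij}$ for $\beta=2$, and $(1+t_{ij})(1+\lambda+t_{ij})$ for $\beta=1$. They are positive. For the data $\bV_\epsilon$ we have $\bG=-\mu\bm\Pi$ at $\bX_\epsilon$, so $\bX^\star=\bX_\epsilon$. The unconstrained minimizers of $\ell$ are therefore exactly the points $\bZ_\epsilon\bR$ with $\bR$ orthogonal.

\emph{The contrast.} Let $N\to\infty$ with $K,\eta$ fixed. For both divergences, the entries of $\bV_0$ satisfy $\delta(v_{ij},1+\lambda)=t_{ij}^2(1+O(\lambda))$. Only $K(K-1)$ rows and columns have $\by_i\ne0$, and for these $\sum_jt_{ij}^2=N\lambda\theta^2$. Hence $\Delta=\lambda\theta^2+O(N^{-2})$, while $m\to1$. So $\kappa\Delta<\lambda m$ for small $\eta$, large $N$ and all $\bV$ near $\bV_0$.

\emph{A positive optimum.} The orthogonal matrix $2\be\be^T-\bI$ maps $\be+\by_i$ to $\be-\by_i$. At $\eta=0$, the entries of these vectors are at least $(K-2)/(\sqrt K(K-1))>0$. So for small $\eta$ and $\epsilon$, problem \eqref{eq:prob} with data $\bV_\epsilon$ attains the unconstrained minimum.

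\emph{Rigidity.} We claim that $\bR=\bI$ is isolated among orthogonal matrices with $\bW_0\bR\ge0$. Otherwise a limit of $(\bR-\bI)/\norm{\bR-\bI}$ is a skew-symmetric $\bT\ne0$ with $\ip{\bw_{kl}}{\bT\be_k}\ge0$ for all $k\ne l$. Since $\sum_{l\ne k}\bw_{kl}=\sqrt K(\one-\be_k)$, these numbers sum to $\sqrt K(\one^T\bT\one-\tr\bT)=0$. So they all vanish. For fixed $k$ the vectors $\bw_{kl}$ span $\be_k^\perp$. Hence $\bT$ is diagonal, and thus zero, a contradiction.

Therefore $\bZ_0$ is a strict local minimizer for $\bV_0$. Now let $\epsilon>0$. Each row of $\bW_0$ is a convex combination of rows of $\bW_\epsilon$, so $\bW_\epsilon\bR\ge0$ implies $\bW_0\bR\ge0$. Near $\bI$ this forces $\bR=\bI$, but $\bW_\epsilon$ has negative entries. So there is a compact neighborhood $\mathcal B$ of $\bZ_0$ in the orthant with two properties. For $\bV_0$, the only minimizer in $\mathcal B$ is $\bZ_0$. For $\bV_\epsilon$ with small $\epsilon>0$, $\mathcal B$ contains no global minimizer.

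\emph{Trapping.} The MU map is jointly continuous at $(\bZ_0,\bV_0)$ and fixes $\bZ_0$. So there is a smaller open neighborhood $\mathcal B'$ of $\bZ_0$ that it maps into $\mathcal B$ for all $\bV$ near $\bV_0$. There is also a number $a$ with $\ell(\bZ_0)<a<\min_{\mathcal B\setminus\mathcal B'}\ell$ for all such $\bV$. The minimum of $\ell$ over $\mathcal B$ is then attained in $\mathcal B'$, at a local minimizer. The set $\{\bZ\in\mathcal B':\bZ>0,\ \ell(\bZ)<a\}$ is open, nonempty and invariant under the MU map. Finally, $\min_{\mathcal B}\ell>\min_{\bZ\ge0}\ell$ holds for $\bV_\epsilon$, and by continuity for all nearby data. \hfill$\square$

\begin{remark}[The exponent in (C2)]
Take instead $N=K(K-1)+1$ and let $K\to\infty$, with $\eta$ and $\epsilon$ small. Then $\lambda\sim K^{-2}$, the entries of $\bV_\epsilon$ are $1+O(1/K)$, and $K=\rank\bX^\star$. Moreover $\Delta\le C\max_i\E_jt_{ij}^2=C\lambda\theta^2=O(\lambda^{3/2})$. So Theorem~\ref{thm:land}(c) fails, for arbitrarily small $\lambda$, if $c_0$ is replaced by a large constant.
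\end{remark}

\section{Technical Lemmas}\label{app:tech}
Lemma~\ref{t:loj} is the argument of \cite{AMA} in square-root coordinates. Lemma~\ref{t:saddle} is in the spirit of \cite{Lee19}. It does not assume an invertible Jacobian, which the MU map lacks for $\beta=2$.

\begin{tlemma}\label{t:loj}
Let $f$ be analytic near a compact subset of $\bbR_+^d$ that contains a sequence $\bz_t$. Suppose that, for some $e_t\ge0$ and $\rho\in(0,1)$,
\[
f(\bz_t)-f(\bz_{t+1})\ge ce_t^2-C\rho^t,\qquad\sum_az_{t,a}\big(\partial_af(\bz_t)\big)^2\le C(e_t^2+\rho^t).
\]
Then $\sum e_t<\infty$.
\end{tlemma}
\begin{proof}
Put $s_t^2=e_t^2+\rho^t$. For large $C'$, the sequence $f(\bz_t)+C'\rho^t$ decreases by at least $cs_t^2$ at each step. Let $\bar f$ be its limit and $a_t$ its excess over $\bar f$. The {\L}ojasiewicz inequality states that an analytic function $g$ satisfies $|g-\bar f|^\alpha\le C\norm{\nabla g}$ on a given compact set wherever $g$ is close to $\bar f$, for some $\alpha\in[\frac12,1)$. Applied to $g(\bu)=f(\bu\odot\bu)$, it gives $a_t^\alpha\le Cs_t$ for large $t$. By concavity, $a_t^{1-\alpha}-a_{t+1}^{1-\alpha}\ge(1-\alpha)(a_t-a_{t+1})/a_t^\alpha\ge cs_t$. Now sum over $t$.
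\end{proof}

\begin{tlemma}\label{t:saddle}
Let $\Phi$ be an analytic map of a connected open set $\mathcal U\subset\bbR^d$ into itself. For almost every $x$, the orbit of $x$ does not converge to a point $p\in\mathcal U$ at which ${\rm D}\Phi(p)$ has spectral radius above one.
\end{tlemma}
\begin{proof}
The maximal rank of ${\rm D}\Phi^t$ on $\mathcal U$ is nonincreasing in $t$, so it is constant for $t\ge t_0$. By analyticity, almost every $x$ attains the maximal rank for every $t$. For such $x$ and $s\ge t_0$, the chain rule and a comparison of dimensions give
\begin{equation}
\operatorname{range}{\rm D}\Phi^{t+s}(x)=\operatorname{range}{\rm D}\Phi^s(\Phi^t(x)).\label{eq:range}
\end{equation}
By Egorov's theorem and the Lebesgue density theorem, almost every $x$ with a convergent orbit is a density point of a set $\mathcal E\ni x$ on which the orbits converge uniformly. Suppose that $x$ has both properties and converges to a point $p$ as in the statement.

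Split $\xi=\xi_u+\xi_c$ according to the eigenvalues of ${\rm D}\Phi(p)$ of modulus above one and at most one. Let $\mathcal C=\{\norm{\xi_c}<\norm{\xi_u}\}$. For large $s\ge t_0$, the matrix ${\rm D}\Phi(p)^s$ maps $\overline{\mathcal C}\setminus\{0\}$ into $\mathcal C$ and at least triples lengths there. Put $\Psi=\Phi^s$. For small $\eta$, every average of values of ${\rm D}\Psi$ on the ball $B(p,2\eta)$ maps $\mathcal C$ into itself and at least doubles lengths there.

Write $x_t=\Psi^t(x)$ and $y_t=\Psi^t(y)$. Choose $T$ with $x_t\in B(p,\eta)$ for $t\ge T$. By \eqref{eq:range}, the range of ${\rm D}\Psi^{T+1}(x)$ meets the open cone $\mathcal C$. As $x$ is a density point, there are $y\in\mathcal E$ arbitrarily near $x$ with $y_{T+1}-x_{T+1}\in\mathcal C$. The difference $y_t-x_t$ then stays in $\mathcal C$ and at least doubles until its norm exceeds $\eta$. At that step, $\norm{y_{t+1}-y_t}+\norm{x_{t+1}-x_t}\ge\eta/2$. The time of this step tends to infinity as $y\to x$, contradicting uniform convergence on $\mathcal E$.
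\end{proof}

\begin{tlemma}\label{t:gen}
Fix $\mu>0$. For almost every $\bV>0$, every $\bZ$ with $\bX>0$ and $\nabla\ell(\bZ)=0$ has the following properties.

(a) The columns of $\bZ$ span $\ker\bA$. If $\bz\ne0$ and $\bz\odot\bA\bz=0$, then no nonzero vector orthogonal to $\ker\bA$ vanishes on the support of $\bz$.

(b) $|\ell(\bZ')-\ell(\bZ)|\le C\norm{\nabla\ell(\bZ')}^2$ for all $\bZ'$ near $\bZ$.
\end{tlemma}
\begin{proof}
The derivation of \eqref{eq:G} used only $\nabla\ell(\bZ)=0$. It shows that $\bZ,\bW,\bH,\bX$ have a common rank $r\ge1$. We treat each $r$ separately.

(a) The pairs $(\bX,\bG)$ with $\rank\bX=r$ that satisfy \eqref{eq:G} form an affine bundle $\mathcal L$ over the manifold of rank-$r$ matrices. Its fibers have dimension $(F-r)(N-r)$, so $\mathcal L$ is an analytic manifold of dimension $FN$.

Consider a principal minor of $\bA$ obtained by deleting at least $r$ indices, that is, rows and columns of $\bG$. Since $r\le\min\{F,N\}$, there is a signed partial permutation matrix $\bX$ with $r$ nonzero entries, each in a deleted row or column. At $(\bX,-\mu\bX)\in\mathcal L$, the minor is a power of $\mu$. By choosing the signs, we find such a point in every connected component of $\mathcal L$. So the minor vanishes only on a null subset of $\mathcal L$. The smooth map $(\bX,\bG)\mapsto\bV=\bX-\bG\odot\bX^{2-\beta}$ sends this subset to a null set.

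Thus, for almost every $\bV$, all principal minors of $\bA$ of order at most $n-r$ are nonzero. Then $\dim\ker\bA=r$, which is the first claim. No nonzero kernel vector has $r$ zeros, so any $r$ coordinates are linearly independent functionals on $\ker\bA$. If $\bz\odot\bA\bz=0$, the principal submatrix on the support of $\bz$ is singular, so $\bz$ has fewer than $r$ zeros. A vector supported on these zeros and orthogonal to $\ker\bA$ must then vanish.

(b) After a rotation, $\bZ=[\bZ_1\ 0]$, where $\bZ_1$ has $r$ columns. Regard $\ell$ as a function on the manifold of full-rank $n\times r$ matrices with $\bX>0$, modulo the orthogonal group. We claim that at each critical point, the derivative of its gradient with respect to $(\bZ_1,\bV)$ is onto.

Let $\bXi$ annihilate the range of this derivative. For fixed $\bX$, the map $\bV\mapsto\bG$ is an affine bijection. Varying $\bV$ therefore gives $\dot\bX=0$. So $\bXi_W=\bW_1\bT$ and $\bXi_H=-\bH_1^T\bT^T$ for some $\bT$. Varying $\bZ_1$ then gives $\bA\bXi=0$, whose first block reads $\mu\bW_1(\bT+\bT^T)=0$. So $\bT$ is skew-symmetric, and $\bXi=\bZ_1\bT$ is zero in the quotient. This proves the claim.

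By the parametric Sard theorem, for almost every $\bV$ all critical points in the quotient are nondegenerate. By \eqref{eq:deriv}, the Hessian at $[\bZ_1\ 0]$ is the direct sum of the Hessian at $\bZ_1$ and $K-r$ copies of $\bA$. With (a), its kernel is exactly the tangent space of the orbit $\{\bZ\bR\}$. Hence, near $\bZ$, the gradient is at least a constant times the distance to the orbit. Also $|\ell-\ell(\bZ)|$ is at most a constant times the square of this distance. This proves (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{LS99} D. D. Lee and H. S. Seung, ``Learning the parts of objects by non-negative matrix factorization,'' \emph{Nature}, vol. 401, 1999.
\bibitem{LS01} D. D. Lee and H. S. Seung, ``Algorithms for non-negative matrix factorization,'' in \emph{Proc. NIPS}, 2000.
\bibitem{ZT} R. Zhao and V. Y. F. Tan, ``A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization,'' arXiv:1609.00951.
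\bibitem{GLM} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' in \emph{Proc. NIPS}, 2016.
\bibitem{Vav} S. A. Vavasis, ``On the complexity of nonnegative matrix factorization,'' \emph{SIAM J. Optim.}, vol. 20, 2009.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, and A. Moitra, ``Computing a nonnegative matrix factorization---provably,'' in \emph{Proc. STOC}, 2012.
\bibitem{FS} L. Finesso and P. Spreij, ``Nonnegative matrix factorization and I-divergence alternating minimization,'' arXiv:math/0412070.
\bibitem{Lin} C.-J. Lin, ``On the convergence of multiplicative update algorithms for nonnegative matrix factorization,'' \emph{IEEE Trans. Neural Netw.}, vol. 18, 2007.
\bibitem{TH} N. Takahashi and R. Hibi, ``Global convergence of modified multiplicative updates for nonnegative matrix factorization,'' \emph{Comput. Optim. Appl.}, vol. 57, 2014.
\bibitem{PSVW} I. Panageas, S. Skoulakis, A. Varvitsiotis, and X. Wang, ``Convergence to second-order stationarity for non-negative matrix factorization: Provably and concurrently,'' arXiv:2002.11323.
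\bibitem{BMP} F. Bach, J. Mairal, and J. Ponce, ``Convex sparse matrix factorizations,'' arXiv:0812.1869.
\bibitem{LZT} Q. Li, Z. Zhu, and G. Tang, ``The non-convex geometry of low-rank matrix optimization,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{MZ} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381.
\bibitem{FaSo} S. Fattahi and S. Sojoudi, ``Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis,'' arXiv:1812.11466.
\bibitem{Zhang} R. Y. Zhang, ``Nonnegative low-rank matrix recovery can have spurious local minima,'' arXiv:2505.03717.
\bibitem{KK} R. Krone and K. Kubjas, ``Uniqueness of nonnegative matrix factorizations by rigidity theory,'' arXiv:1902.02868.
\bibitem{HSS} K. Huang, N. D. Sidiropoulos, and A. Swami, ``Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
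\bibitem{SX} W. So and C. Xu, ``When does cp-rank equal rank?'' arXiv:1308.3193.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{HLB} W. Ha, H. Liu, and R. F. Barber, ``An equivalence between critical points for rank constraints versus low-rank factorizations,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{Lee19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, 2019.
\end{thebibliography}
\end{document}
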